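# One-Bit Quantization of Unimodal Elliptical Sources Under All Monotone Losses at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-codeword quantizers for sources in $\mathbf R^n$, $n\ge2$, with a decreasing density whose level sets are homothetic ellipsoids. For squared error, the optimal codewords are known to lie on a major axis. We prove that every pair of codewords can be moved rigidly onto a major axis so that the Euclidean error becomes stochastically no larger. The new pair depends only on the old pair and the shape of the ellipsoids, and it is at least as good for every nondecreasing loss and every decreasing radial profile simultaneously. For convex losses the profile need not be decreasing. The same holds for any finite number of collinear codewords. For a decreasing profile and a strictly increasing loss, every optimal fixed-rate one-bit quantizer of finite distortion lies on a major axis. Two counterexamples mark the limits of this result. With three codewords, the principal subspace theorem fails for a convex loss. With an entropy penalty, the major axis remains optimal for squared error, but not for all nondecreasing losses.

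## 1 Introduction

We ask where the two codewords of a one-bit quantizer should be placed when an error of Euclidean length $t$ costs $\rho(t)$, and nothing is assumed about $\rho$ except that it is nondecreasing.

For $\rho(t)=t^2$ and a density $g(x^TK^{-1}x)$ with $g$ decreasing, Magnani, Ghosh and Gray [MGG05] showed that the optimal codewords lie on the major axis of the level ellipsoids. They also showed that the codewords are symmetric about the origin if the density is log-concave.

Such conclusions can depend on the loss. Let $X$ be uniform on the unit disc, and let
$$\rho(t)=t^2+N(t-1)_+ .$$
A symmetric pair $\pm c$ with $c\ne0$ leaves part of the disc at distance greater than 1. As $N\to\infty$, the best symmetric pair therefore collapses to the origin, and its distortion tends to $\mathbf E\|X\|^2$. A pair $\{0,c\}$ with $0<\|c\|<1$ has a smaller distortion, independent of $N$. Symmetry thus fails for a log-concave source and a convex loss, in contrast with Kieffer's uniqueness theorem on the line [Kie83]. We will see that the major axis property survives.

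For squared error, that property goes back to Flury [Flu90], who treated all elliptical sources of finite variance. Tarpey, Li and Flury [TLF95] extended it to the *principal subspace theorem*: an optimal set of $k$ codewords spans a subspace of dimension at most $k-1$ generated by leading eigenvectors of $K$. Hilbert space versions are given in [LP02, BB09], and the one-bit problem is revisited in [BW22, NP26]. In dimension greater than one, these results concern squared error, for which codewords are centroids and the distortion separates over coordinates. Neither fact holds for a general loss. The closest result on stochastic order is that of Boente, Salibián Barrera and Tyler [BST14]: among subspaces of a given dimension, a principal subspace is stochastically closest to an elliptical vector. There the approximating set is a whole subspace.

Section 2 shows that each collinear codebook is dominated, for all losses at once, by a congruent codebook on a major axis when the source is unimodal and elliptical. Section 3 shows that the principal subspace theorem has no extension to general losses, even for three codewords. Section 4 treats the variable-rate problem.

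## 2 Fixed rate quantizer with a general loss

We first identify motions of a codebook that are harmless for every loss. We then show that such a motion is available unless the codebook is on a major axis.

Fix $n\ge2$ and a positive definite matrix $K$, and let $\mathcal E=\{x:x^TK^{-1}x\le1\}$. An *axis* is a line through the origin spanned by an eigenvector of $K$. It is *major* if the eigenvalue is the largest one. Repeated eigenvalues are allowed.

A source is *elliptical* if $X=K^{1/2}Z$, where the law of $Z$ is invariant under orthogonal maps. It is *unimodal* if it has a density $g(x^TK^{-1}x)$ with $g$ nonincreasing. A *loss* is a nondecreasing function $\rho:[0,\infty)\to[0,\infty)$. The distortion of a finite codebook $C$ is
$$D(C)=\mathbf E\,\rho(d(X,C))\in[0,\infty],\qquad d(x,C)=\min_{c\in C}\|x-c\|.$$
We consider two cases:

- **(A)** $X$ is unimodal elliptical, and $\rho$ is any loss.
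- **(B)** $X$ is any elliptical source, and $\rho$ is a convex loss.

We say that $C'$ *dominates* $C$ if $D(C')\le D(C)$ for every pair $(X,\rho)$ satisfying (A) or (B) with the given $K$.

In both cases $X$ is distributed as $SW$, where $S\ge0$ is independent of $W$. In case (A), $W$ is uniform on $\mathcal E$, by decomposition of the density into level sets. In case (B), $W$ is the image under $K^{1/2}$ of a uniform point on the unit sphere. Call a pair satisfying (A) or (B) a *test pair* if $X=sW$ for a constant $s>0$, and $\rho(t)=\psi(t^2)$ with $\psi$ continuously differentiable.

It suffices to check domination for test pairs. In case (A), smooth losses determine the stochastic order. In case (B), the losses $(t-r)_+^{1+\epsilon}$ with $r,\epsilon>0$ give $(t-r)_+$ for all $r\ge0$ in the limit, and every convex loss has the form
$$\rho(t)=\rho(0)+\int_{[0,\infty)}(t-r)_+\,\nu(dr),\qquad \nu\ge0. \tag{1}$$
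The value $s=0$ follows by continuity, and we then integrate over $S$.

For a test pair, $X$ is bounded and hyperplanes have probability zero. Hence $D$ is continuous in the codewords, and continuously differentiable where they are distinct. In particular, a limit of codebooks dominating $C$ dominates $C$.

Write a collinear codebook as
$$c_i=o+a_iu,\qquad a_1<\dots<a_k,\quad k\ge2,\quad\|u\|=1.$$
Let $y(x)=u^T(x-o)$. The codecells are the slabs $R_i=\{x:y(x)\in I_i\}$, where $I_i$ is the open interval of numbers closer to $a_i$ than to any other $a_j$.

Call a unit vector $v\perp u$ *transverse* if $K^{-1}v\in\operatorname{span}(u,v)$. These are the unit eigenvectors of the quadratic form $K^{-1}$ restricted to $u^\perp$, so $u^\perp$ has an orthonormal basis of transverse vectors. The chords of $s\mathcal E$ parallel to $v$ have their midpoints on the hyperplane $v^TK^{-1}x=0$. For transverse $v$, this hyperplane has the equation $v^T(x-o)=\ell(y(x))$, where
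$$\ell(y)=\kappa\,(y+u^To)-v^To,\qquad \kappa=-\frac{u^TK^{-1}v}{v^TK^{-1}v}. \tag{2}$$
Note that $\ell$ depends on neither $s$ nor $\rho$.

**Lemma 1.** *Let $v$ be transverse, and let each codeword $c_i$ move with velocity $\xi_iv$, where*
$$\xi_i\,\ell(y)\ge0\quad\text{for all }y\in I_i\text{ and all }i. \tag{3}$$
*Then the derivative of the distortion satisfies $\dot D\le0$ for every test pair. If $\rho(t)=t^2$, then*
$$\dot D=-2\sum_i|\xi_i|\,\mathbf E\big[|\ell(y(X))|\,;X\in R_i\big]. \tag{4}$$

*Proof.* We use the one-dimensional argument behind Anderson's inequality [And55]. With $z=v^T(X-o)$,
$$\dot D=-\sum_i\xi_i\,\mathbf E\big[2z\,\psi'(\|X-c_i\|^2)\,;X\in R_i\big].$$
Condition on the line through $X$ parallel to $v$. On this line $y$ and the cell index $i$ are constant, and $\|X-c_i\|^2=w+z^2$ for a constant $w\ge0$. The integrand is $h'(z)$, where $h(z)=\psi(w+z^2)$ is even and nondecreasing in $|z|$.

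In case (A), $z$ is conditionally uniform on an interval $[\ell-t,\ell+t]$, where $\ell=\ell(y)$. The conditional mean of $h'(z)$ is
$$\frac{h(\ell+t)-h(\ell-t)}{2t}.$$
In case (B), $z$ takes the values $\ell\pm t$ with equal probability, $h$ is convex, and the conditional mean is
$$\frac{h'(t+\ell)-h'(t-\ell)}2.$$
In either case the mean is zero or has the sign of $\ell$, so (3) gives $\dot D\le0$. For squared error the mean is $2\ell$, which gives (4). ■

**Lemma 2.** *Let $C$ be a collinear codebook that is not contained in a major axis. Let $sW$, with either choice of $W$, give positive probability to each codecell, and put $M(\cdot)=\mathbf E\,d(sW,\cdot)^2$. Then there are congruent codebooks $C'$, arbitrarily close to $C$, that dominate $C$ and satisfy $M(C')<M(C)$.*

*Proof.* **Case 1: the line of $C$ is not an axis.**

For any collinear codebook and any transverse $v$, some rotation about a codeword, in the plane of the directions $u,v$, satisfies (3). If $\kappa\ne0$, choose $j$ so that the closure of $I_j$ contains the zero of $\ell$, and take $\xi_i=\operatorname{sgn}(\kappa)(a_i-a_j)$. If $\kappa=0$, then $\ell$ is constant, and we take $\xi_i=\pm(a_i-a_1)$ with the appropriate sign.

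We claim that there is a $b>0$ such that every congruent codebook near $C$ has a transverse vector with
$$\min_i\mathbf E\big[|\ell(y(sW))|\,;sW\in R_i\big]\ge b.$$
Otherwise, take codebooks tending to $C$ for which the largest value of this minimum tends to zero. Along a subsequence, orthonormal transverse bases for them converge to such a basis for $C$. For each vector of the limit basis, $\ell(y(sW))$ vanishes almost surely on some cell. That cell has positive probability and $y(sW)$ has no atoms, so $\ell\equiv0$. By (2), $u^TK^{-1}v=v^To=0$ for every $v$ in a basis of $u^\perp$. The line of $C$ is then an axis, a contradiction.

By Lemma 1, there are therefore a compact neighborhood of $C$ among its congruent copies and a constant $b'>0$ with the following property. Each codebook in the neighborhood admits a rotation of unit angular speed for which, initially, $\dot M\le-b'$ and $\dot D\le0$ for every test pair.

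Fix a small $t>0$. Starting from $C$, perform $N$ such rotations, each through the angle $t/N$, choosing the rotation afresh at each step. The total displacement is $O(t)$, so we stay in the neighborhood. For each fixed test pair, the gradient of $D$ is uniformly continuous there. Each step thus raises $D$ by at most $o(1/N)$, uniformly over the steps. Similarly, each step lowers $M$ by at least $b't/N-o(1/N)$.

The steps do not depend on the test pair. Hence any limit point $C'$ of the final codebooks, as $N\to\infty$, dominates $C$. It satisfies $M(C')\le M(C)-b't$ and lies within $O(t)$ of $C$.

**Case 2: the line of $C$ is an axis, but not a major one.**

Here $\ell\equiv0$, and we construct a path explicitly. Write $c_i=a_iu_0$, and let $v_0$ be a unit vector on a major axis. The corresponding eigenvalues are in the ratio $1:(1+\beta)$, with $\beta>0$. Set
$$u=u_0\cos\theta+v_0\sin\theta,\qquad v=-u_0\sin\theta+v_0\cos\theta,\qquad \sigma=\sqrt{1+\beta\sin^2\theta}.$$
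The plane of $u_0,v_0$ is invariant under $K$, so $v$ is transverse for every $\theta$. With primes denoting derivatives in $\theta$, direct computation gives
$$\kappa=\frac{\sigma'}\sigma=\frac{\beta\sin\theta\cos\theta}{\sigma^2},\qquad \sigma+\sigma''=\frac{1+\beta}{\sigma^3}.$$

For a smooth function $\alpha$ with $\alpha(0)=\alpha'(0)=0$, consider the rigid motion
$$c_i(\theta)=\alpha u+\alpha'v+a_iu.$$
Since $u'=v$ and $v'=-u$, for $0<\theta<\pi/2$ we have
$$c_i'=(a_i-p)v,\qquad \ell(y)=\kappa(y-y_0),\qquad\kappa>0,$$
where
$$p=-\alpha-\alpha'',\qquad y_0=\alpha'/\kappa-\alpha.$$

Consider the graph of the function equal to $a_i$ on $I_i$, with its jumps filled in. This nondecreasing staircase meets the line through the origin of slope $-\beta$, at a point $(m,-\beta m)$. There are two possibilities.

- *$m\in I_j$ and $-\beta m=a_j$.* Take $\alpha=a_j(\cos\theta-1)$. Then $p=a_j$, and $y_0\to-a_j/\beta=m$ as $\theta\downarrow0$. Thus $y_0\in I_j$ for small $\theta>0$.
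- *$m=(a_j+a_{j+1})/2$ and $a_j\le-\beta m\le a_{j+1}$.* Take $\alpha=m(\sigma-1)$. Then $y_0=m$ and $p=m-m(1+\beta)/\sigma^3$. Since $\sigma\ge1$, the number $p$ lies between $-\beta m$ and $m$. Thus $a_j\le p\le a_{j+1}$.

In both situations (3) holds with $\xi_i=a_i-p$ for all small $\theta>0$. Moreover, $\ell\not\equiv0$, some $\xi_i$ is nonzero, and all cells still have positive probability. By Lemma 1, $D$ is nonincreasing along this part of the path for every test pair, and $M$ is strictly decreasing. ■

We can now prove the main result.

**Theorem 1.** *For every finite collinear codebook $C$, and in particular for every pair of codewords, there is a congruent codebook $C^*$ on a major axis such that*
$$\mathbf E\,\rho(d(X,C^*))\le\mathbf E\,\rho(d(X,C))$$
*for all pairs $(X,\rho)$ satisfying (A) or (B). The codebook $C^*$ depends only on $C$ and $K$.*

*Proof.* Suppose $k\ge2$, and let $\mathcal S$ be the set of congruent copies of $C$ that dominate $C$. It contains $C$ and is closed. It is also bounded, because the mean squared error for the source $W$ tends to infinity when a copy of $C$ goes to infinity.

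Choose $s$ so large that $sW$ gives positive probability to every cell of every member of $\mathcal S$. Let $C^*$ minimize $\mathbf E\,d(sW,\cdot)^2$ on $\mathcal S$. If $C^*$ were not on a major axis, Lemma 2 and transitivity would give a member of $\mathcal S$ with a smaller value.

For a single codeword, take $C^*=\{0\}$. The inequality is then Anderson's [And55] in case (A), and follows from symmetry and convexity in case (B). ■

Restricting a one-bit quantizer to a major axis therefore never costs anything. Under strictness assumptions, the restriction is forced.

**Theorem 2.** *Assume (A) with $\rho$ strictly increasing, or (B) with $\rho$ strictly convex and $X$ not almost surely zero. Then the codewords of every optimal one-bit quantizer of finite distortion lie on a major axis.*

*The same holds for every codebook of $k\ge2$ collinear points that has finite distortion, has cells of positive probability, and is a local minimum of $D$ among its congruent copies.*

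*Proof.* We begin with the second statement. Suppose that $C$ is not on a major axis. If a slab has positive probability for $sW$, it has positive probability at all larger scales. Hence some $s>0$ in the support of $S$ satisfies the hypothesis of Lemma 2. Let $C'$ be a nearby codebook given by that lemma.

By continuity, $C'$ has smaller mean squared error than $C$ for $s'W$, for all $s'$ near $s$. For these $s'$, the bounded variables $T'=d(s'W,C')$ and $T=d(s'W,C)$ have different laws.

In case (A), $T'$ is stochastically at most $T$, so $\mathbf E\rho(T')<\mathbf E\rho(T)$. In case (B), $\mathbf E(T'-r)_+\le\mathbf E(T-r)_+$ for all $r\ge0$. These continuous functions of $r$ determine the laws, so the inequality is strict on an interval. Strict convexity means that $\nu$ in (1) charges every interval, so again $\mathbf E\rho(T')<\mathbf E\rho(T)$.

The weak inequality holds at every other scale. Integrating over $S$ gives $D(C')<D(C)$, which contradicts local minimality.

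Finally, an optimal one-bit quantizer has distinct codewords and cells of positive probability. Otherwise one codeword could be deleted at no cost and placed at a new point of the support, strictly lowering the distortion. The first statement now follows from the second. ■

**Remarks.**

- Theorem 2 covers $\rho(t)=t^r$ for every $r>0$ when the source is unimodal, and for every $r>1$ when it is any nonzero elliptical source. The case $r=2$ is the major axis theorem of [Flu90, MGG05].
- Theorem 1 needs no moments. In case (A), it says that $\mathbf P(d(X,C^*)>r)\le\mathbf P(d(X,C)>r)$ for all $r$. Equivalently, for all $r,s>0$, the balls of radius $r$ about $C^*$ cover at least as much of the volume of $s\mathcal E$ as those about $C$.
- Unimodality and convexity cannot both be dropped from Theorem 1. Let $X=(a\cos\Theta,b\sin\Theta)$, with $\Theta$ uniform and $b<a<2b$, and let $C=\{(0,\pm b)\}$. Then $\mathbf P(d(X,C)\le r)\sim2r/(\pi a)$ as $r\to0$. A fixed congruent pair on the major axis has at most one point on the ellipse. Its probability is at most $(1+o(1))r/(\pi b)$, which is smaller.

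## 3 Fixed rate quantizer with three codewords

For squared error, three optimal codewords lie in the span of two leading eigenvectors [TLF95]. We show that this fails for some convex loss.

The reason is that a ball containing an ellipsoid has more room to move along a minor axis than along a major one. Suppose the largest eigenvalue of $K$ is 1, and let $e$ be a unit eigenvector with eigenvalue $\mu<1$. For $x\in R\mathcal E$,
$$\|x-\zeta e\|^2\le R^2-(\mu^{-1}-1)(e^Tx)^2-2\zeta e^Tx+\zeta^2\le R^2+\frac{\zeta^2}{1-\mu}. \tag{5}$$
On the other hand, a ball of radius $r$ whose center $c$ is on a major axis contains $R\mathcal E$ only if
$$\|c\|\le r-R. \tag{6}$$

**Theorem 3.** *Let $n\ge3$, let $K=\operatorname{diag}(1,1,\mu,\dots,\mu)$ with $\mu=9/10$, and let $\Pi=\operatorname{span}(e_1,e_2)$. There are a density $g(x^TK^{-1}x)$ with $g$ strictly decreasing, and a strictly convex loss, for which some three-point codebook has distortion strictly below the infimum over three-point codebooks in $\Pi$.*

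*Proof.* Let $G\sim N(0,K)$, and let $\phi$ be the standard normal density. For a triple $C=(c_0,c_1,c_2)$ and a small $r>0$, put
$$M(C)=\mathbf E\,d(G,C)^2,\qquad F(C)=\mathbf E\max\{d(G,C)^2,r^2\}.$$
Then $M\le F\le M+r^2$. When the codewords are more than $2r$ apart,
$$F(C)=M(C)+\sum_iJ(c_i),\qquad J(c)=\mathbf E(r^2-\|G-c\|^2)_+. \tag{7}$$
The function $J$ is smooth and has the symmetries of $G$. Together with its first two derivatives, it tends to zero uniformly as $r\to0$.

Two codewords give mean squared error at least $\mathbf E\|G\|^2-2/\pi$ [Flu90, MGG05]. Since $2/\pi<0.7$, the set
$$\mathcal K=\{C:M(C)\le\mathbf E\|G\|^2-0.7\}$$
is compact and consists of triples of distinct points. Take $r$ so small that codewords are more than $4r$ apart on $\mathcal K$.

*Step 1: codebooks in $\Pi$ with a codeword near the origin.* Define
$$\Gamma(a)=\mathbf E(2aG_1-a^2)_+=2a\,\mathbf E(G_1-a/2)_+.$$
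The last expectation is log-concave in $a$, so $(\log\Gamma)''<0$ on $(0,\infty)$. Also $\Gamma$ vanishes at $0$ and at infinity. It therefore has a unique maximizer $a_0$, and $\Gamma''(a_0)<0$. We have
$$\Gamma'(a)=2\phi(a/2)-2a\,\mathbf P(G_1>a/2).$$
Since $\Gamma'(2)<0$, we get $a_0<2$. Thus
$$\frac{\phi(a_0/2)}{a_0}=\mathbf P(G_1>a_0/2)>0.158,\qquad 2\Gamma(a_0)\ge2\Gamma(1)>0.79. \tag{8}$$
For small $r$, the function $\Gamma(a)-J(ae_1)$ has a unique maximizer $a_r$ on $[0,\infty)$, and $a_r\to a_0$.

For $c_1,c_2\in\Pi$,
$$M(0,c_1,c_2)=\mathbf E\|G\|^2-\mathbf E\max_{i=1,2}(2c_i^TG-\|c_i\|^2)_+\ \ge\ \mathbf E\|G\|^2-\Gamma(\|c_1\|)-\Gamma(\|c_2\|).$$
For nonzero $c_1,c_2$, equality holds exactly when they point in opposite directions. By (8), the minimum $F_*$ of $F(0,c_1,c_2)$ over $c_1,c_2\in\Pi$ is less than $\mathbf E\|G\|^2-0.7$ for small $r$. Its minimizers lie in $\mathcal K$, so by (7) they are exactly the triples $(0,a_ru,-a_ru)$ with $u$ a unit vector in $\Pi$. At these triples $\nabla_{c_0}F=0$, by symmetry.

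Let $F_\eta$ be the minimum of $F$ over triples in $\Pi$ with $\|c_0\|\le\eta$. As $\eta\to0$, its minimizers approach the triples just described. Since $F$ is continuously differentiable near them, moving $c_0$ to the origin changes $F$ by $o(\eta)$. Hence, for fixed small $r$,
$$F_*-o(\eta)\le F_\eta\le F_*. \tag{9}$$

*Step 2: bending out of $\Pi$.* Write $a=a_r$, and let
$$C_\zeta=(\zeta e_3,\ ae_1-\zeta e_3,\ -ae_1-\zeta e_3).$$
The two outer codewords improve on the squared distance to the first by $(\pm2aG_1-4\zeta G_3-a^2)_+$. Both improvements are positive only if $-4\zeta G_3>a^2$, an event whose contribution is $o(\zeta^2)$. With $\tau=(4a^2+16\mu\zeta^2)^{1/2}$, it follows that
$$\begin{aligned}M(C_\zeta)&=\mathbf E\|G\|^2+\zeta^2-2\,\mathbf E(\tau G_1-a^2)_++o(\zeta^2)\\&=M(C_0)+\Big(1-8\mu\,\frac{\phi(a/2)}a\Big)\zeta^2+o(\zeta^2).\end{aligned}$$
By (8), the coefficient is below $-0.13$ for small $r$. The terms $J(c_i)$ are even in $\zeta$, with second derivatives tending to zero as $r\to0$. We can therefore fix $r$ so that
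$$F(C_\zeta)\le F_*-\zeta^2/10\quad\text{for all small }\zeta. \tag{10}$$

*Step 3: the source.* Let $R=r-\eta$ and $\zeta^2=(1-\mu)(r^2-R^2)\ge r\eta/10$. By (9) and (10), we can fix a small $\eta>0$ and a number $b$ with
$$F(C_\zeta)<b<F_\eta.$$
Let $U$ be uniform on $R\mathcal E$, and put $P(C)=\mathbf E(d(U,C)^2-r^2)_+$. By (5), $P(C_\zeta)=0$.

The triples in $\Pi$ with $F(C)\le b$ form a compact subset of $\mathcal K$. For such a triple, at most one of the three balls of radius $r$ meets $R\mathcal E$. That ball cannot contain $R\mathcal E$, by (6) and $b<F_\eta$. Hence $P\ge P_0$ on this set, for some $P_0>0$.

Let $X$ equal $G$ with probability $\epsilon$ and $U$ otherwise, where $\epsilon>0$ satisfies $\epsilon b\le(1-\epsilon)P_0$. Its radial profile is strictly decreasing. For $\rho(t)=\max\{t^2,r^2\}$,
$$D(C)-(1-\epsilon)r^2=(1-\epsilon)P(C)+\epsilon F(C).$$
This is at least $\epsilon b$ for every triple in $\Pi$, and less than $\epsilon b$ for $C_\zeta$. Adding a sufficiently small multiple of $t^2$ to $\rho$ makes the loss strictly convex and preserves the gap. ■

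## 4 Variable-rate one-bit quantizer

A quantizer $Q$ now consists of two codewords and an arbitrary measurable partition into two cells. For $\lambda>0$, the objective is
$$D_\lambda(Q)=\mathbf E\,\rho(\|X-Q(X)\|)+\lambda H(Q),$$
where $H(Q)$ is the entropy of the cell probabilities.

For squared error, [MGG05] showed that the optimal codewords lie on some axis, without determining which. The argument used for principal points [Flu90, TLF95] adapts to settle this.

**Proposition.** *Let $X$ be elliptical with finite variance, and let $\rho(t)=t^2$. If $Q$ minimizes $D_\lambda$ and both cells have positive probability, then its codewords lie on a major axis.*

*Proof.* Write $X=K^{1/2}Z$. Let $p$ be the probability of the first cell $R_1$, and let $m=\mathbf E[Z;X\in R_1]$. The codewords are the centroids $K^{1/2}m/p$ and $-K^{1/2}m/(1-p)$, and the distortion is
$$\mathbf E\|X\|^2-\frac{m^TKm}{p(1-p)}.$$
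Rotating the partition in the $Z$ coordinates rotates $m$ and preserves $p$, and hence the entropy. So $m$ must lie in the top eigenspace of $K$. ■

Unlike its fixed-rate counterpart, this statement does not extend to all losses.

**Theorem 4.** *For every $\lambda>0$, there are a unimodal elliptical source in $\mathbf R^2$ and a bounded loss for which some one-bit quantizer has $D_\lambda$ strictly below the infimum over one-bit quantizers with codewords on the major axis.*

*Proof.* Let $K=\operatorname{diag}(1,1-\delta)$ with $\delta>0$ small, and let $r=\frac12\sqrt{1+\delta}$. By (5), the disc of radius $r$ about $c_*=\delta e_2/2$ contains $\frac12\mathcal E$. By (6), a center on the major axis with this property has norm at most $\delta/4$.

Put $B=(1+2\delta)\mathcal E$. In polar coordinates about a point $c$ with $\|c\|\le\delta/2$, the boundary of $B$ has radius
$$1+2\delta-\tfrac\delta2\sin^2\theta-c^T(\cos\theta,\sin\theta)+O(\delta^2).$$
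The unit disc about $c$ thus lies inside $B$, and leaves uncovered a thin ring whose area does not depend on $c$. For a unit vector $v$, the part of the ring in the half-plane $v^T(x-c)\ge0$ has area
$$\tfrac{7\pi}4\delta-2c^Tv+O(\delta^2).$$

The points of the ring covered by a second unit disc lie in such a half-plane. If $\|c\|\le\delta/3$, their area is therefore at most $(7\pi/4+2/3)\delta+O(\delta^2)$. For $c=c_*$, the unit disc about $c_*'=c_*-\sqrt\delta\,e_2$ covers the lower half of the ring, except for angles of total size $O(\sqrt\delta)$. It covers an area $(7\pi/4+1)\delta+O(\delta^{3/2})$ of the ring.

Let $V(c,c')$ be the fraction of $B$ outside the unit discs about $c$ and $c'$. By these estimates we can fix $\delta$ so that
$$V_*:=V(c_*,c_*')<V_0:=\inf\{V(c,c'):\|c\|\le\delta/3,\ c'\in\mathbf R^2\}.$$

Let $X$ be uniform on $B$ with probability $\epsilon$, and uniform on $\frac12\mathcal E$ otherwise. Take
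$$\rho(t)=\mathbf 1\{t>r\}+\epsilon^{-1/2}\,\mathbf 1\{t>1\}.$$
Encode $x$ by $c_*$ if $\|x-c_*\|\le1$, and by $c_*'$ otherwise. The distortion is at most $\epsilon+\sqrt\epsilon\,V_*$, and the second cell has probability at most $\epsilon$. Hence $D_\lambda\le\sqrt\epsilon\,(V_*+o(1))$ as $\epsilon\to0$.

It remains to show that, for small $\epsilon$, every quantizer on the major axis has $D_\lambda\ge\sqrt\epsilon\,V_0$. Suppose this fails along a sequence $\epsilon\to0$. The entropy then tends to zero, so one codeword $c$ is used with probability tending to 1. The distortion also tends to zero, so $\mathbf P(\|X-c\|>r)\to0$. The points $c$ are therefore bounded, and each of their limit points is the center of a disc of radius $r$ containing $\frac12\mathcal E$. Eventually $\|c\|\le\delta/3$. The second term of $\rho$ alone then contributes at least $\sqrt\epsilon\,V_0$, a contradiction. ■

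**Remark.** The loss in Theorem 3 is not a power of the distance, and the loss in Theorem 4 is not convex. We do not know whether counterexamples exist with these further properties.

## References

[And55] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

[BB09] J. L. Bali and G. Boente. Principal points and elliptical distributions from the multivariate setting to the functional case. *Statistics & Probability Letters*, 79, 2009. arXiv:2006.04188.

[BST14] G. Boente, M. Salibián Barrera, and D. E. Tyler. A characterization of elliptical distributions and some optimality properties of principal components for functional data. *Journal of Multivariate Analysis*, 131:254–264, 2014.

[BW22] S. Bhadane and A. B. Wagner. On one-bit quantization. arXiv:2202.05292, 2022.

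[Flu90] B. Flury. Principal points. *Biometrika*, 77:33–41, 1990.

[Kie83] J. C. Kieffer. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. *IEEE Transactions on Information Theory*, 29(1):42–47, 1983.

[LP02] H. Luschgy and G. Pagès. Functional quantization of Gaussian processes. *Journal of Functional Analysis*, 196:486–531, 2002.

[MGG05] A. Magnani, A. Ghosh, and R. M. Gray. Optimal one-bit quantization. *Proc. Data Compression Conference*, pages 270–278, 2005.

[NP26] M.-A. Nistor and I. Popescu. A property of log-concave and weakly-symmetric distributions for two step approximations of random variables. arXiv:2603.12767, 2026.

[TLF95] T. Tarpey, L. Li, and B. Flury. Principal points and self-consistent points of elliptical distributions. *Annals of Statistics*, 23:103–112, 1995.
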